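\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{times}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[round]{natbib}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}

\newcommand{\Fee}{\mathrm{Fee}}
\newcommand{\Pay}{\mathrm{Pay}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{A One-Inequality Proof of Trade-Adaptive Price Discovery}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Prediction markets combine probabilistic forecasts one trade at a time, and
their fees decide how fast the price reaches the traders' belief.
\citet{chen2026} proved that prices in their mechanism, SpanPM, converge to a
common interior belief at an eventually quadratic rate. Their proof has a
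global phase and a local phase, and the second uses nonsmooth calculus. We
derive both conclusions from one fact: the price error left by a trade is at
most a constant times that trade's expected profit. Profits are summable, so
prices converge. Each profit is at most quadratic in the preceding error, so
the rate is quadratic. The proof uses the trader's optimality once, along a
line segment, and treats capped and interior trades alike. It also gives more:
local best responses suffice, and the cap may have any positive size. We
include short proofs of SpanPM's trade-wise guarantees and of price discovery
under its fixed-envelope baseline.
\end{abstract}

\section{Introduction}

Probabilistic forecasts from analysts and financial models often arrive in
sequence. A market maker can merge them by letting each forecaster trade
against a price derived from a convex cost function
\citep{hanson2003,abernethy2013}. If the market maker charges more than the
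exact cost difference, it is better protected, but a belief then enters the
price over many trades \citep{nueve2025}.

SpanPM \citep{chen2026} is a mechanism of this kind. Its fee is the local
Hessian form times a multiplier that grows with the span of the trade, and
the span is capped. The main theorem of that paper, its Theorem~4, says that
global best responses drive the price to a common interior belief, and do so
quadratically once the cap stops binding.

\textbf{The trader's problem is nonconvex, nonsmooth, and constrained.}
The original proof, the only earlier one we know of, deals with this in
stages. It compares the response with a small gradient step, obtaining a
uniform decrease of a potential away from its minimizer. A compactness
argument then shows that global responses become small, so that the cap can be
dropped. Finally, it estimates the Clarke subdifferential of the nonsmooth
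part of the fee and solves the stationarity inclusion for the trade.

We replace these stages by a single inequality about profit. Let $\mu$ be the
common belief, $p_t$ the price in round $t$, and $\pi_t$ the expected profit
of that round's trader. The inequality leads to
\begin{equation}
  \|p_{t+1}-\mu\|\;\le\;K\pi_t\;\le\;K'\|p_t-\mu\|^2
  \qquad\text{for every }t.
  \label{eq:intro}
\end{equation}
Total profit is finite, so \eqref{eq:intro} contains both the convergence and
the rate. The observation behind it is that the \emph{multiplier} is convex in
the trade, even though the fee need not be.

This paper contributes the following.
\begin{itemize}[leftmargin=*,topsep=2pt,itemsep=1pt,parsep=0pt]
\item We prove SpanPM's price-discovery theorem with no division into phases,
no generalized derivatives, and no inverse Hessian
(Theorem~\ref{thm:main}). The proof covers local best responses and every
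positive cap.
\item We obtain the fixed-envelope theorem, which has its own proof in
\citet{chen2026}, from the same argument (Corollary~\ref{cor:fixed}).
\item We reprove the trade-wise guarantees, with information incorporation
reduced to the sign of one derivative (Theorem~\ref{thm:fee}).
\end{itemize}

The proofs use only calculus and elementary convexity. No result of
\citet{chen2026} is assumed.

\section{Preliminaries}
\label{sec:prelim}

The model and its hypotheses are taken from \citet{chen2026}.

\textbf{Market and cost functions.}
There are $d\ge2$ outcomes, $\Delta_d$ is the probability simplex, and
$\|\cdot\|$ is the Euclidean norm. A trade $r\in\R^d$ pays $r_i$ on outcome
$i$ and changes the market state from $q$ to $q+r$. The cost
$C:\R^d\to\R$ is convex, increasing, and twice differentiable, with
$C(q+\alpha\one)=C(q)+\alpha$ for all real $\alpha$. The prices
$p_q=\nabla C(q)$ form a dense subset of $\Delta_d$. Write
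$H_q=\nabla^2C(q)$ and $E=\{v:\ip{\one}{v}=0\}$. Since $H_q\one=0$, the range
of $H_q$ lies in $E$.

\textbf{Price-plus-fee markets.}
The charge for a trade is $\Pay(q,r)=\ip{p_q}{r}+\Fee(q,r)$. The
duality-based cost-function market maker (DCFMM) charges $C(q+r)-C(q)$, which
corresponds to the Bregman fee
\[
  D_C(q+r,q)=C(q+r)-C(q)-\ip{p_q}{r}.
\]

\textbf{Market-design guarantees.}
A fee \emph{preserves instantaneous prices} if it is $o(\|r\|)$ as $r\to0$. A
market is \emph{expressive} if its instantaneous prices are dense in
$\Delta_d$. It \emph{incorporates information} if
$\Pay(q+r,r)\ge\Pay(q,r)$. It has \emph{no arbitrage} if, for each finite
history of trades, the total charge covers the total payout on some outcome.
A fee is \emph{$C$-dominating} if it is at least the Bregman fee, preserves
instantaneous prices, and incorporates information. All of these conditions
refer to admissible trades, defined below.

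\textbf{Curvature stability.}
A gauge $s:\R^d\to[0,\infty)$, with $s(\theta u)=\theta s(u)$ for
$\theta\ge0$, measures the size of a trade. Throughout, we assume that for
some $\kappa\ge0$,
\begin{equation}
  e^{-\kappa s(u)}H_q\;\preceq\;H_{q+u}\;\preceq\;e^{\kappa s(u)}H_q
  \qquad\text{for all }q,u.
  \label{eq:stable}
\end{equation}
The motivating case is the softmax cost with the span
$s(r)=\max_ir_i-\min_ir_i$.

\textbf{Regularity for price discovery.}
Section~\ref{sec:dynamics} fixes a belief
$\mu\in\operatorname{relint}(\Delta_d)$ and also assumes:
\begin{enumerate}[label=(R\arabic*),leftmargin=*,topsep=2pt,itemsep=1pt,parsep=0pt]
\item $C$ is three times continuously differentiable, and each $H_q$ is
positive definite on $E$;
\item the potential $\Phi(q)=C(q)-\ip{\mu}{q}$ is coercive on $E$;
\item $s$ is a norm on $E$, and $s(r+\alpha\one)=s(r)$ for all $r$ and
$\alpha$.
\end{enumerate}
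Each is a hypothesis of the original theorem.

\section{Realized-Span Fee Design}
\label{sec:fee}

\textbf{Overview.}
We recall the fee and state its guarantees for individual trades. The only one
needed for price discovery is that it dominates the Bregman fee.

\subsection{The Multiplier}

For real $a$, set
\begin{equation}
  \omega(a)=\int_0^1(1-\theta)e^{a\theta}\,d\theta,
  \qquad
  \rho(a)=\frac{\omega(a)}{\omega(-a)}.
  \label{eq:omega}
\end{equation}
Then $\omega(0)=1/2$, and $\omega(a)=(e^a-1-a)/a^2$ for $a\ne0$. The integral
shows that $\omega$ is positive, smooth, increasing, and convex, and hence
that $\rho$ is increasing. \citet{chen2026} write $\omega^\pm(a)$ for
$\omega(\pm a)$.

\begin{definition}[SpanPM and FixedEnv]
Given a cap $\tau>0$, a trade is \emph{admissible} when $s(r)\le\tau$. Both
mechanisms accept only such trades and charge
\begin{equation}
  \Fee(q,r)=w(r)\,\ip{r}{H_qr}.
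  \label{eq:fee}
\end{equation}
The multiplier is $w(r)=\omega(\kappa s(r))$ for SpanPM and the constant
$\omega(\kappa\tau)$ for the fixed-envelope baseline, FixedEnv.
\end{definition}

\subsection{Guarantees for a Single Trade}

Let $A^\star$ be the positive root of $e^A=1+2A$. The next statement contains
Theorem~2 of \citet{chen2026}.

\begin{theorem}[Trade-wise guarantees]
\label{thm:fee}
Under SpanPM, an admissible trade $r$ with Bregman fee $D=D_C(q+r,q)$
satisfies
\begin{equation}
  D\;\le\;\Fee(q,r)\;\le\;\rho(\kappa s(r))\,D\;\le\;\rho(\kappa\tau)\,D.
  \label{eq:sandwich}
\end{equation}
The market preserves instantaneous prices, is expressive, has no arbitrage,
and has worst-case loss at most that of the DCFMM. If $\kappa\tau\le A^\star$,
it also incorporates information, so its fee is $C$-dominating.
\end{theorem}

Appendix~\ref{app:fee} contains the proof. The bounds \eqref{eq:sandwich} come
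from the usual integration of \eqref{eq:stable}, as in \citet{bach2010} and
\citet{chen2026}. For information incorporation, we slide the state from $q$
to $q+r$ and check that the charge for $r$ never falls on the way.

\section{Price Discovery Dynamics}
\label{sec:dynamics}

We now turn from one trade to a sequence of trades, assuming (R1)--(R3).

\subsection{Profit Controls the Trade}

\textbf{Trader best responses.}
At state $q$, the trade $r$ has expected profit
\[
  P_q(r)=\ip{\mu}{r}-\Pay(q,r)=\ip{\mu-p_q}{r}-w(r)\ip{r}{H_qr}.
\]
Adding multiples of $\one$ to $q$ and $r$ changes neither prices, Hessians,
profits, admissibility, nor $\Phi$. We therefore take states in $E$ and
trades in the compact convex set $B=\{r\in E:s(r)\le\tau\}$. A \emph{local
best response} is a local maximizer of $P_q$ relative to $B$, possibly on the
boundary. Global best responses exist by continuity and are a special case.

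\textbf{Convexity of the multiplier.}
SpanPM's multiplier is an increasing convex function of a norm, so it is
convex. This is all that the following inequality requires of it.

\begin{proposition}[Profit inequality]
\label{prop:profit}
Let the fee be \eqref{eq:fee} with $w$ convex on $B$, and let $r$ be a local
best response at $q$. Put $z=\mu-p_q-2w(r)H_qr\in E$. Then
\begin{equation}
  P_q(r)\;\ge\;\ip{z}{u}+\bigl(2w(r)-w(u)\bigr)\ip{r}{H_qr}
  \qquad\text{for all }u\in B.
  \label{eq:profit}
\end{equation}
\end{proposition}

The proof, in Appendix~\ref{app:profit}, moves $r$ slightly toward $u$. The
vector $z$ is the marginal profit the trader would see if the multiplier were
frozen at $w(r)$. For small $u$, SpanPM has $2w(r)-w(u)\ge1/4$. So
\eqref{eq:profit} says that a trader who earns little has both traded little
and left little marginal profit behind, whether or not the cap binds.

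\subsection{Convergence Guarantees}

\begin{theorem}[Price discovery under SpanPM]
\label{thm:main}
Assume \eqref{eq:stable} and (R1)--(R3), and fix any cap $\tau>0$ and initial
state $q_0$. Let $q_{t+1}=q_t+r_t$, where $r_t$ is any local best response at
$q_t$ under SpanPM. Write $p_t=p_{q_t}$ and $\pi_t=P_{q_t}(r_t)$. Then
$\sum_t\pi_t<\infty$, and there are $K,K'>0$, independent of $t$ and of the
responses chosen, such that
\begin{equation}
  \|p_{t+1}-\mu\|\;\le\;K\pi_t\;\le\;K'\|p_t-\mu\|^2
  \qquad\text{for all }t\ge0.
  \label{eq:main}
\end{equation}
In particular, $p_t\to\mu$ at a quadratic rate.
\end{theorem}

Theorem~4 of \citet{chen2026} is the case of global responses with
$\kappa\tau\le A^\star$. Appendix~\ref{app:main} gives the proof. Taylor's
formula shows that the new price error is $-z$ up to $O(\|r\|^2)$, and
Proposition~\ref{prop:profit} bounds both terms by the profit. The same
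estimates show that the cap is eventually slack and that each trade is a
Newton step up to a second-order error. In the original proof these two facts
are intermediate goals; here they are by-products.

\textbf{Damped updates.}
A constant multiplier is convex too. The argument therefore also yields
Theorem~3 of \citet{chen2026}, as Appendix~\ref{app:fixed} shows.

\begin{corollary}[Price discovery under FixedEnv]
\label{cor:fixed}
Replace SpanPM by FixedEnv in the hypotheses of Theorem~\ref{thm:main}, and
let $\eta=1/(2\omega(\kappa\tau))\in(0,1]$. Then $p_t\to\mu$ and
\[
  p_{t+1}-\mu=(1-\eta)(p_t-\mu)+O(\|p_t-\mu\|^2).
\]
\end{corollary}

\section{Related Work}

Scoring-rule and cost-function market makers were developed by
\citet{hanson2003} and \citet{abernethy2013}, among others. \citet{nueve2025}
separated the price from the fee and showed that a quadratic fee makes traders
perform steepest descent. SpanPM, FixedEnv, and the three theorems reproved
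here are due to \citet{chen2026}. From their proof we keep the use of fee
domination to confine the states to a compact sublevel set of $\Phi$, and the
closing Taylor expansion. Proposition~\ref{prop:profit} replaces the steps in
between.

In optimization terms, a SpanPM trader minimizes the upper Taylor model of
\citet[Proposition~1]{bach2010} over a ball. \citet[Section~2]{doikov2023}
records that $\omega$ is convex, notes that this model is generally nonconvex
and seems hard to use directly, and analyzes a regularized Newton step
instead. The FixedEnv update has the form of the fixed-radius trust-region
step of \citet{karimireddy2018}.

We borrow the plan of comparing the new gradient with the model decrease from
the analysis of cubic regularization by \citet{nesterov2006}.
\citet{necoara2020} extend that analysis to general higher-order majorants,
and allow stationary points of the model that satisfy a descent condition.
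Their second-order theory requires the majorization error to have a Lipschitz
Hessian, whereas for the span gauge with $d\ge3$ this error is not even
differentiable. Bounding a convex term by its chord is the standard way to
derive optimality conditions in composite minimization \citep{nesterov2018}.
We apply it to a convex factor instead of a convex summand.

\section{Conclusion}

Under SpanPM, a trader's expected profit bounds the next price error and is
bounded by the square of the current one, up to constants. Convergence and the
quadratic rate both follow. The argument rests on the convexity of the
multiplier, so it does not require traders to solve their nonconvex problem
globally.

\section*{Limitations}

The constants in \eqref{eq:main} depend on the least curvature on the initial
sublevel set, and can be large when the belief or the initial price is near
the boundary of the simplex. The quadratic bound holds in every round, but it
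forces a contraction only once the error is below $1/K'$. We do not claim that
local responses reach that point as quickly as global ones. As in the original
theorem, traders are myopic and risk-neutral and share a fixed belief.
Approximate responses are not treated.

\appendix

\section{Proofs for Realized-Span Fee Design}
\label{app:fee}

\subsection{Proof of Theorem~\ref{thm:fee}}

\begin{proof}
\emph{Fee bounds.}
Let $a=\kappa s(r)$ and $g(\theta)=\ip{r}{H_{q+\theta r}r}\ge0$. By
\eqref{eq:stable},
\begin{equation}
  e^{-ah}g(\theta)\le g(\theta+h)\le e^{ah}g(\theta)\qquad(h\ge0).
  \label{eq:g}
\end{equation}
In particular, $g$ is Lipschitz on $[0,1]$. Taylor's formula gives
$D=\int_0^1(1-\theta)g(\theta)\,d\theta$, so \eqref{eq:omega} and
\eqref{eq:g} yield
\[
  \omega(-a)g(0)\le D\le\omega(a)g(0)=\Fee(q,r).
\]
Since $\rho$ is increasing, this proves \eqref{eq:sandwich}.

\emph{Prices, arbitrage, and loss.}
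The fee lies between $0$ and $\omega(\kappa\tau)\|H_q\|\,\|r\|^2$, so
instantaneous prices are preserved and the market is expressive. Along an
admissible history $q_{t+1}=q_t+r_t$, the bound $\Fee\ge D$ and the convexity
of $C$ give
\[
  \sum_{t<T}\Pay(q_t,r_t)\ge C(q_T)-C(q_0)\ge\ip{p_{q_0}}{q_T-q_0}
  \ge\min_i\,(q_T-q_0)_i.
\]
The last term is the smallest total payout, so there is no arbitrage. The
second term is the DCFMM's revenue for the same payouts, which gives the
comparison of losses.

\emph{Information incorporation.}
Suppose $\kappa\tau\le A^\star$. Then
$a\,\omega(a)\le A^\star\omega(A^\star)=1$. The function
$\theta\mapsto\Pay(q+\theta r,r)=\ip{p_{q+\theta r}}{r}+\omega(a)g(\theta)$
is Lipschitz on $[0,1]$. By \eqref{eq:g}, $g'\ge-ag$ almost everywhere, and
at those points the function has derivative
\[
  g+\omega(a)g'\;\ge\;\bigl(1-a\,\omega(a)\bigr)g\;\ge\;0.
\]
Hence $\Pay(q+r,r)\ge\Pay(q,r)$.
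\end{proof}

\section{Proofs for Price Discovery Dynamics}

From Appendix~\ref{app:fee} we use only the inequality $\Fee\ge D$.

\subsection{Proof of Proposition~\ref{prop:profit}}
\label{app:profit}

\begin{proof}
Write $Q=\ip{r}{H_qr}$. For $0\le\varepsilon\le1$, the trade
$r_\varepsilon=r+\varepsilon(u-r)$ lies in $B$, and convexity gives
$w(r_\varepsilon)\le w(r)+\varepsilon(w(u)-w(r))$. As $H_q\succeq0$, for all
small $\varepsilon>0$ we get
\begin{align*}
  P_q(r)\ge P_q(r_\varepsilon)
  &\ge\ip{\mu-p_q}{r_\varepsilon}
    -\bigl(w(r)+\varepsilon(w(u)-w(r))\bigr)\ip{r_\varepsilon}{H_qr_\varepsilon}\\
  &=P_q(r)+\varepsilon\bigl[\ip{z}{u-r}-(w(u)-w(r))Q\bigr]+O(\varepsilon^2).
\end{align*}
So the square bracket is at most zero. Substituting
$\ip{z}{r}=P_q(r)-w(r)Q$ gives \eqref{eq:profit}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}
\label{app:main}

\begin{proof}
Write $H_t=H_{q_t}$ and $z_t=\mu-p_t-2w(r_t)H_tr_t$. Since $s$ is a norm on
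$E$ and $\omega$ is smooth and increasing with $\omega(0)=1/2$,
\begin{equation}
  0\le2w(r)-1=O(\|r\|)\qquad\text{on }B.
  \label{eq:w}
\end{equation}
Choose $\delta>0$ so that every $u\in E$ with $\|u\|\le\delta$ lies in $B$
and has $w(u)\le3/4$. Maximizing \eqref{eq:profit} over these $u$ gives the
left inequality below, and $\Fee\ge D$ gives the right one:
\begin{equation}
  \delta\|z_t\|+\tfrac14\ip{r_t}{H_tr_t}\;\le\;\pi_t\;\le\;
  \Phi(q_t)-\Phi(q_{t+1}).
  \label{eq:key}
\end{equation}
Thus $\pi_t\ge0$, and all states lie in the convex set
$S=\{q\in E:\Phi(q)\le\Phi(q_0)\}$, which is compact by (R2). Summing
\eqref{eq:key} gives $\sum_t\pi_t\le\Phi(q_0)-\min_S\Phi<\infty$.

By (R1), the second and third derivatives of $C$ are bounded on $S$, and some
$\lambda>0$ satisfies $\ip{v}{H_qv}\ge\lambda\|v\|^2$ for all $q\in S$ and
$v\in E$. The implied constants below depend only on these bounds, on
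$\delta$, and on the constant in \eqref{eq:w}. By \eqref{eq:key}, both
$\|z_t\|$ and $\|r_t\|^2$ are $O(\pi_t)$. Taylor's formula and \eqref{eq:w}
now give
\begin{align}
  p_{t+1}-\mu
  &=p_t-\mu+H_tr_t+O(\|r_t\|^2)\label{eq:taylor}\\
  &=-z_t-\bigl(2w(r_t)-1\bigr)H_tr_t+O(\|r_t\|^2)\;=\;O(\pi_t).
  \label{eq:error}
\end{align}
Finally, $w\ge1/2$ gives
\begin{equation}
  \pi_t\;\le\;\|p_t-\mu\|\,\|r_t\|-\frac{\lambda}{2}\|r_t\|^2
  \;\le\;\frac{\|p_t-\mu\|^2}{2\lambda}.
  \label{eq:upper}
\end{equation}
These two bounds are \eqref{eq:main}, and $\pi_t\to0$ gives $p_t\to\mu$.
\end{proof}

\textbf{The two by-products.}
Since $\|r_t\|^2=O(\pi_t)\to0$, only finitely many trades reach the cap.
Moreover, \eqref{eq:taylor}--\eqref{eq:upper} give
$H_tr_t=\mu-p_t+O(\|p_t-\mu\|^2)$, which is the Newton equation for $\Phi$ up
to a second-order error.

\subsection{Proof of Corollary~\ref{cor:fixed}}
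\label{app:fixed}

\begin{proof}
The constant multiplier $W=\omega(\kappa\tau)$ has $2w(r)-w(u)=W\ge1/2$. On
$B$ its fee is at least SpanPM's, hence at least $D$. So \eqref{eq:key},
\eqref{eq:taylor}, and \eqref{eq:upper} hold as before. In particular,
$\|z_t\|$ and $\|r_t\|^2$ are $O(\pi_t)$, and $\pi_t\to0$. Therefore
$\mu-p_t=z_t+2WH_tr_t\to0$. Substituting $H_tr_t=\eta(\mu-p_t-z_t)$ into
\eqref{eq:taylor} gives $p_{t+1}-\mu=(1-\eta)(p_t-\mu)+O(\pi_t)$, and
\eqref{eq:upper} bounds the remainder.
\end{proof}

\end{document}
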